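# Connectivity from activity in spiking networks with arbitrary collective dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakhloo and Mizera expressed the spike correlations of a random-plus-structured network through the resolvent of an effective connectivity matrix, provided that the network is stationary and asynchronous. We remove this condition on the state. For continuous-time networks of refractory escape-noise neurons, we prove that the formula holds conditionally on the trajectory of the collective input, whether that trajectory is constant, oscillating, switching or chaotic. The root-mean-square error per entry is $1/N$ up to logarithms, and this power is optimal. The proof is non-perturbative. It applies at all times when the Gaussian disorder is below an $N$-independent threshold, and over bounded times at any disorder strength. We deduce that the effective connectivity can be recovered from conditional correlations.

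## Introduction

*A crowd can sing in unison and still whisper in pairs.* Neural populations oscillate and switch between states. These collective motions create correlations of order one, while a single synapse contributes only $N^{-1/2}$. Does a general relation between synapses and correlations survive underneath them?

Wakhloo and Mizera [1] showed that the covariance and response matrices of a large recurrent network satisfy

$$C=G\Lambda G^\dagger,\qquad R=G\Sigma,\qquad G=(I-V)^{-1},\qquad V=\Sigma J,\tag{1}$$

up to off-diagonal errors $O(N^{-1})$. Here $J$ is the synaptic matrix, and the gain $\Sigma$ and source $\Lambda$ are diagonal. Their derivation proceeds order by order in perturbation theory. It requires the collective modes to be stationary and to resist perturbations, which excludes network oscillations and coherent chaos [2]. They leave general nonlinear low-rank dynamics open.

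In this Letter we treat that case. Let $Z$ be a finite-resolution record of the recent collective input. We prove that, at fixed connectivity,

$$C=C^{\rm coll}+\mathbb E\big[G_Z\Lambda_ZG_Z^\dagger\big]+O\big(N^{-1}\log^KN\big)\tag{2}$$

in root mean square over the entries. The term $C^{\rm coll}$ is the covariance of the conditional firing rates. The operators $G_Z,\Lambda_Z$ belong to the network driven by the recorded input, and they depend on two times. We assume nothing about the stability, speed or ergodicity of the collective modes. The response obeys a matching formula, and the conditional covariance can be inverted for $V_Z$.

The main text states the results and outlines the argument. The proofs are in the Supplemental Material (SM).

## Model

Cell $i$ emits a spike train $\psi_i$ with conditional intensity

$$\lambda_i(t)=\phi_i\big(x_i(t),\psi_i^t\big),\qquad x=\eta+h,\qquad \eta=Wy,\qquad y_j=\Gamma_j*\psi_j.\tag{3}$$

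Here $\psi_i^t$ lists the ages of the cell's own spikes in $[t-1,t)$, so the unit of time is the memory of a cell. The matrix $W$ is the disordered part of the connectivity, and $J=W\Gamma$. The *collective input* $h$ contains the structured feedback and all external input.

**Conditions on cells:** Fix $L\ge1$. We assume $0\le\phi_i\le L$, with continuous derivatives satisfying $|\partial_x^n\phi_i|\le L\phi_i$ for $n\le4$. The intensity vanishes for a time $1/L$ after each spike. Its dependence on the cell's own history is otherwise arbitrary, which allows reset, adaptation and bursting as in spike-response models [3]. Each $\Gamma_j$ is $L$-Lipschitz on $\mathbb R$ and supported in $[0,1]$.

**Conditions on disordered connections:** We take $W_{ii}=0$. The pairs $(W_{ij},W_{ji})$, $i<j$, are independent centered Gaussian vectors whose entries have variance at most $g^2/N$. Variances and reciprocal correlations may differ from pair to pair. The symbol $\mathbb E$ averages over the activity at fixed $W$.

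**Conditions on structured connections and inputs:** We observe the network in a window $[0,T]$, which may follow an arbitrarily long past. Given that past and any external randomness, $h$ is a bounded causal function of the spikes.

Let $\{h^z\}$ be a family of at most $e^u$ bounded deterministic inputs, $u\ge1$, chosen independently of $W$. We say that it *resolves* $h$ if some label $Z$, a function of the spikes up to time $T$ and of the external randomness, satisfies

$$\mathbb P\Big(\sup_{i,\;0\le t\le T}|h_i(t)-h_i^Z(t)|>\sqrt{u/N}\Big)\le N^{-2}.\tag{4}$$

This is our only further condition on $h$. Theorem 2 shows that low-rank feedback satisfies it automatically with small $u$.

## Spike covariance

A *test function* is a family $f=(f_i)$ of real functions with $|f_i|\le1$, and $\psi_i(f)=\int f_i\,d\psi_i$. For an operator $A$ on $\mathcal H=L^2([0,T];\mathbb R^N)$, let $A(f,f')$ be the $N\times N$ matrix with entries $\langle f_i,A_{ij}f_j'\rangle$. Windowed sines and cosines give the frequency-domain quantities. The conditional covariance and response are

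$$C^Z(f,f')_{ij}=\operatorname{Cov}\big(\psi_i(f),\psi_j(f')\mid Z\big),\qquad R^Z(f,f')_{ij}=\partial_\epsilon\,\mathbb E[\psi_i(f)\mid Z]\big|_{\epsilon=0},$$

where $\epsilon f_j'$ is added to $x_j$.

**Effective connectivity matrix.** For each $z$, start the network from rest (no past spikes) at time $0$ and drive it with $h^z$. Let $C_z,R_z$ be its covariance and response operators. Writing $\operatorname{diag}$ for the part diagonal in the cell index, define

$$\begin{aligned}\Sigma_z&=\operatorname{diag}(R_z)\,[I+\operatorname{diag}(JR_z)]^{-1},& V_z&=\Sigma_zJ,\\ \Lambda_z&=\operatorname{diag}\big[(I-V_z)C_z(I-V_z)^\dagger\big],& G_z&=(I-V_z)^{-1}.\end{aligned}\tag{5}$$

Thus $\Sigma_z$ and $\Lambda_z$ involve only the joint statistics of each cell and its own input. As in [1], the gain is the cell's response with its feedback through the network divided out. Put $\ell=T+\log N$.

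**Theorem 1.** *There are $g_0,K_0,K>0$, depending only on $L$, with the following property. Let $g\le g_0$, $T_0=K_0\log N$ and $T\ge T_0+1$. Fix a family of at most $e^u$ inputs and test functions $f,f'$ supported in $[T_0,T]$. With probability at least $1-KN^{-4}$ over $W$, every collective input resolved by the family satisfies*

$$\mathbb E\big\|(C^Z-G_Z\Lambda_ZG_Z^\dagger)(f,f')\big\|_F+\mathbb E\big\|(R^Z-G_Z\Sigma_Z)(f,f')\big\|_F\le K\ell^Ku^2.\tag{6}$$

*If the network starts from rest at time $0$, the same holds for every $g$, with $T_0=0$ and with $K$ depending also on $g$ and $T$.*

**Theorem 2.** *In the first setting of Theorem 1, let $h=\xi+M(\tilde\Gamma*\psi)$ on $[-T_0,T]$. Here $\xi$ and $M$ are deterministic, and the filters $\tilde\Gamma_j$ obey the same conditions as $\Gamma_j$. Suppose that one of the following holds for some $L'\ge1$.*

*(a) $M=N^{-1}\sum_{\alpha=1}^r m^\alpha(n^\alpha)^{\top}$, with $r$ and all $|m_i^\alpha|,|n_i^\alpha|$ at most $L'$.*

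*(b) $M$ has rank $r\ge1$ and $\|M\|\le N^{L'}$, and $|\tilde\Gamma_j^{(n)}|\le(L'n)^{L'n}$ for all $n\ge1$.*

*Then there is a family with $u\le Kr\ell^K$ that resolves $h$, with probability at least $1-KN^{-4}$ over $W$. The constant $K$ depends only on $L,L'$.*

Case (a) is the low-rank scaling of [4], in any dynamical regime. Case (b) allows smooth bump-shaped filters and much stronger feedback. It includes the balanced scaling $M_{ij}\sim N^{-1/2}$, whether or not the balanced state is stable. The threshold $g_0$ does not depend on $M$.

Take $r$ fixed and $T=O(\log N)$. Dividing (6) by $N$ and using the law of total covariance gives (2), with $C^{\rm coll}=\operatorname{Cov}(\mathbb E[\psi\mid Z])$. If a single input resolves $h$, the conditioning is vacuous and we recover the form (1).

The power $N^{-1}$ cannot be improved in Theorem 1. Take $W=0$, $h=0$ and identical cells. Let $\nu_i$ be the spike counts in $[T-1,T]$ and $Z=\sum_i\nu_i$, so that $u=O(\log N)$. Then $\mathbb E[\nu_i\mid Z]=Z/N$, and hence $\mathbb E\operatorname{Cov}(\nu_i,\nu_j\mid Z)=-\operatorname{Var}(\nu_1)/N$ for $i\ne j$. The resolvent formula gives zero.

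## Derivation

The obstacle is that unstable collective modes amplify microscopic noise, so there is no single trajectory around which to expand. We avoid following their dynamics.

**Concentration.** In a driven network, an extra spike has a decaying influence. It follows that a quadratic form in the centered activity, with coefficients of unit Frobenius norm, fluctuates only by powers of $\ell$. Its tails are stretched exponential.

**Source matrix.** As in [5, 6], we study the residual $(I-V)\psi$ and show that its cross-covariances are small. We connect one cell to *two copies* of the remaining network and rotate its synapses from one copy to the other. The sum of its weights to the two copies stays fixed, so the large mean input cancels from the derivative. This gives (1) for any deterministic drive.

**Closing the loop.** On the event (4) describes as typical, the likelihood ratio between the actual network and the network driven by $h^z$ has second moment $e^{O(Tu)}$. There are only $e^u$ labels. The tail bounds absorb both factors, so selecting a collective trajectory changes the whole covariance matrix by at most $K\ell^Ku^2$ in Frobenius norm.

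## Multisynaptic decomposition

For $g\le g_0$ we have $\|V_z\|\le Kg\le\frac12$ with high probability, so the expansion of (2) in path length converges. For $i\neq j$,

$$C_{ij}-C^{\rm coll}_{ij}\simeq W_{ij}\,\mathbb E\big[\Sigma_{Z,i}\Gamma_j\Lambda_{Z,j}\big]+W_{ji}\,\mathbb E\big[\Lambda_{Z,i}\Gamma_i^\dagger\Sigma_{Z,j}^\dagger\big]+\cdots.\tag{7}$$

For test functions of unit duration, the longer paths contribute $O(g^2N^{-1/2})$ in root mean square.

The postsynaptic gain and the presynaptic source are averaged *jointly* in (7). Slow collective modes do not make this average factorize. Suppose that a coin, tossed once, decides which half of the network is silenced by inhibition. For cells in opposite halves the joint average then vanishes, although the mean gain and the mean source do not. It is therefore the conditional covariance that should be inverted.

**Inverse problem.** Divide $[T_0,T]$ into at most $N$ bins of width $\varepsilon\le1$. Let $P$ project onto functions that are constant on these bins and zero elsewhere. Then $PC^ZP$ is the conditional covariance of the bin counts, divided by $\varepsilon$. As in [1], we require a transmission delay and a nondegenerate source.

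**Corollary.** *In the first setting of Theorem 1, suppose that every $\Gamma_j$ vanishes on $[0,\varepsilon]$, and fix $\Lambda_{\min}>0$. There is an explicit matrix $\hat V$, computed from $PC^ZP$, $L$ and $\Lambda_{\min}$ alone, such that with probability at least $1-KN^{-2}$ over $W$,*

$$\frac{\mathbb E\big[1_{\{\Lambda_Z\ge\Lambda_{\min}\}}\|\hat V-PV_ZP\|_F\big]}{\sqrt{NT}}\le K\Big(\varepsilon+\sqrt{T_0/T}+\frac{\ell^Ku^2}{\varepsilon^3\sqrt N}\Big).\tag{8}$$

*Here $K$ depends only on $L$ and $\Lambda_{\min}$.*

The normalization $\sqrt{NT}$ is the scale of $PV_ZP$ when the gains are of order one. For the networks of Theorem 2 with fixed rank, take $T$ and $1/\varepsilon$ to be small powers of $N$. The error (8) then decays as a power of $N$.

## Discussion

Resolvent formulae are classical for linear and linearized networks [7]. For nonlinear networks at fixed disorder they were proposed in [5] and derived by cavity and diagrammatic methods in [1, 6, 8], in stationary states. Time-dependent covariances have been studied by linear response for periodically driven binary networks [9] and by mean-field methods for kinetic Ising models [10]. Rigorous static counterparts are known for the Sherrington–Kirkpatrick model [11].

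We go beyond these works in three ways: (i) the collective dynamics may be self-generated, unstable and random; (ii) the error bound is proved for the continuous-time spiking process itself; (iii) the inverse is shown to be stable under this error, without time-translation invariance.

Several ingredients have precedents. Low-rank interactions are treated as mixtures of external fields for equilibrium Ising models in [12]. Lipschitz dependence on the disorder is combined with concentration for spin-glass dynamics in [13]. Our passage from linear to quadratic concentration follows the pattern of [14]. The rotation is that of Maurey and Pisier, used here for a cavity interpolation in the spirit of Talagrand [15]. Theorem 2(a) resembles the determining-modes argument [16], and the Corollary adapts the causal factorization of [1].

Our model class is narrower than that of [1] in other respects. We need Gaussian weights, smooth escape noise and, at long times, $g\le g_0$. We control entries in root mean square. We do not rederive the closed expressions of [1] for $\Sigma$ and $\Lambda$, or the decay of the error with frequency. Finally, (8) takes the conditional covariance of the whole network as given and does not bound the recording time needed to estimate it.

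---

# Supplemental Material

## SM.1 Non-perturbative proof

### SM.1.1 Setup

Constants $K$ depend only on $L$ and may change from line to line. We write $A\lesssim B$ for $A\le K\ell^KB$ and take $N$ large. The norm $\|\cdot\|$ is the Euclidean or operator norm. We set $\delta a=a-\mathbb Ea$ and $\theta_t=1_{[t,T]}$, and we allow test functions bounded by $K$.

All spike trains respect the refractory period, so $|y_j|,|\dot y_j|\le K$. Starting from rest, $y_j=\int\dot y_j(t)\theta_t\,dt$. A standard net argument gives $\|W\|\le10g$ outside an event of probability $e^{-N}$.

Through SM.1.4 the input $h$ is deterministic and $\|W\|\le w_0$, where $w_0$ is a small constant. We take $g_0$ to be a small multiple of $w_0$. The network starts from rest, except that Propositions 1 and 3 allow any fixed initial history. All bounds are uniform in $h$.

We use four standard facts [17, 18].

**Change of intensity.** Replacing bounded intensities $\lambda$ by bounded intensities $\lambda'$ with the same zeros has density $\rho=\exp\sum_k[\int\log(\lambda_k'/\lambda_k)d\psi_k-\int(\lambda'_k-\lambda_k)dt]$. Consequently

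$$\rho^2=\tilde\rho\,\exp\int\sum_k\frac{(\lambda_k'-\lambda_k)^2}{\lambda_k}\,dt,\tag{S1}$$

where $\tilde\rho$ is the density for the intensities $\lambda'^2/\lambda$. If the change comes from shifting $x$ by a vector $e$ with bounded entries, the integrand is at most $K\|e\|^2$.

**Martingale representation.** A bounded function $F$ of the spikes satisfies

$$\delta F=\sum_k\int H_k(t)\,(d\psi_k-\lambda_kdt).\tag{S2}$$

Here $H_k(t)$ is the change in the conditional mean of $F$ caused by a spike of cell $k$ at time $t$. We set it to zero if $\lambda_k(t)=0$.

**Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector is within $K\sqrt p$ of its mean, and of its median, with probability at least $1-e^{-p}$, for $p\ge1$.

**Gaussian integration by parts.** Let $\chi$ be standard Gaussian and $A(\chi)$ a $C^1$ matrix which, with its derivatives, has polynomial growth. Then

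$$\mathbb E\|A\chi-\operatorname{div}A\|^2\le\mathbb E\|A\|_F^2+\sum_k\mathbb E\|\partial_kA\|_F^2,\qquad(\operatorname{div}A)_j=\sum_k\partial_kA_{jk}.\tag{S3}$$

Finally, for $n\le4$ define

$$S_k^{(n)}(e)=\int e_k\,\big[\partial_x^n\log\phi_k\,d\psi_k-\partial_x^n\phi_k\,dt\big].$$

These are bounded by $KT\|e_k\|_\infty$. The *score* $S_k=S_k^{(1)}$ is the derivative of the log-likelihood when $e_k$ is added to $x_k$. The response of $\mathbb EF$ to this perturbation is therefore

$$\operatorname{Cov}(F,S_k(e))=\int e_k(t)\,\mathbb E[\partial_x\phi_k\,H_k(t)]\,dt.\tag{S4}$$

The scores are centered martingale integrals, and

$$\operatorname{Cov}(S_j(e),S_k(e'))=-\delta_{jk}\,\mathbb ES_j^{(2)}(ee').\tag{S5}$$

### SM.1.2 Influence of a spike

Let $\nabla_kF$ be the supremum of the absolute change in $F$ over all replacements of the train of cell $k$. Put $|\nabla F|^2=\sum_k(\nabla_kF)^2$.

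**Proposition 1.** *There is $\gamma=\gamma(L)>0$ such that the following holds. Let $F$ be a bounded function of the spikes in $(t_0,T]$. Let $\omega$ be a history up to time $s$, and for each $k$ let $\omega^k$ differ from it only in cell $k$. Then $D_k=\mathbb E[F\mid\omega^k]-\mathbb E[F\mid\omega]$ satisfies*

$$\|D\|\le Ke^{-\gamma(t_0-s)_+}\,\mathbb E\big[|\nabla F|^2\mid\omega\big]^{1/2}.$$

*In particular, this bound holds for $\|H(s)\|$.*

*Proof.* Fix $k$. Under $\mathbb P_0$, let $\psi$ evolve from $\omega$. Let $\psi'$ equal $\psi$ except in cell $k$, whose train continues $\omega^k$ with its own intensity. Generate both trains of cell $k$ by thinning one Poisson process of rate $L$ with common uniform marks. They receive the same input because $W_{kk}=0$.

Let $\tau\ge s+1$ be the end of the first unit interval after $s$ without a Poisson point. After $\tau$ the two trains and their filtered versions agree. Defining $\gamma$ by $e^{-8\gamma}=1-e^{-L}$, we have $\mathbb P_0(\tau\ge t)\le Ke^{-8\gamma(t-s)}$. This remains true if the intensities of the other cells are changed.

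Under $\mathbb P_1$, let the cells $l\ne k$ fire with the intensities $\lambda_l'$ computed from $\psi'$. Then $\psi'$ is a network evolving from $\omega^k$. The integrand in (S1) is at most $Kw_0^2\,1_{t\le\tau}$. For small $w_0$, Cauchy–Schwarz therefore gives, for any $X$,

$$\mathbb E_1\big[|X|1_{\tau\ge t}\big]\le Ke^{-2\gamma(t-s)}(\mathbb E_0X^2)^{1/2},\qquad t\ge s.\tag{S6}$$

Taking the $\mathbb P_1$-mean of (S2) yields

$$D_k=\mathbb E_1[F(\psi')-F(\psi)]+\mathbb E_1\int_s^T1_{t\le\tau}\sum_{l\ne k}H_l(t)(\lambda_l'-\lambda_l)\,dt.$$

The first difference is at most $\nabla_kF(\psi)1_{\tau\ge t_0}$ in modulus. By Taylor's formula, the modulus of the sum is at most

$$\beta_k=K\Big|\sum_lW_{lk}\,\partial_x\phi_l\,H_l\Big|+K\sum_lW_{lk}^2|H_l|,$$

which is a function of $\psi$ alone. The matrix $(W_{lk}^2)$ has row and column sums at most $\|W\|^2$, so $\|\beta\|\le Kw_0\|H\|$.

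The $\mathbb P_0$-law of $\psi$ does not depend on $k$. Thus (S6) and Minkowski's inequality give

$$\|D\|\le Ke^{-2\gamma(t_0-s)_+}\big(\mathbb E_0|\nabla F|^2\big)^{1/2}+Kw_0\int_s^Te^{-2\gamma(t-s)}\big(\mathbb E_0\|H(t)\|^2\big)^{1/2}dt.$$

This applies to $D=H(s)$. Iterate it, using the tower property and $e^{-\gamma(t_0-t)_+}\le e^{-\gamma(t_0-s)_+}e^{\gamma(t-s)}$. Each iteration gains a factor $Kw_0/\gamma\le\frac12$. The remainder tends to zero because $H$ is bounded. ∎

Changing the initial history one cell at a time, we find that any two initial histories give means of $F$ that differ by at most

$$KNe^{-\gamma t_0}\sup|\nabla F|.\tag{S7}$$

We now drop the index $z$ in (5) and write $B_i=(JR)_{ii}$.

**Proposition 2.** *The operators $C,R,\Sigma,G,\Lambda$ have norm at most $K$ on $\mathcal H$, and $\|V\|\le K\|W\|\le\frac12$. The operators $(1+B_i)^{-1}$ have norm at most $2$ on every $L^q$, $1\le q\le\infty$. For a test function $f$, the functions $\sigma_i=\Sigma_i^\dagger f_i$ satisfy $|\sigma_i|\lesssim1$.*

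*Proof.* The Taylor expansion above gives $|\nabla(c\cdot\lambda(t))|\le K\|c\|$. For $F=\int e\cdot\lambda\,dt$ with $e\in\mathcal H$, Proposition 1 then gives $\|H(s)\|\le K\int_s^Te^{-\gamma(t-s)}\|e(t)\|dt$. Hence $\operatorname{Var}F\le K\|e\|_{\mathcal H}^2$ by (S2) and Young's inequality. The martingale $\sum_i\psi_i(e)-F$ obeys the same bound. So $\|C\|\le K$, and $\|R\|\le K$ follows from (S4) and Cauchy–Schwarz.

Next, $|\nabla\eta_i(t)|\le Kw_0$. By (S4), $B_i$ has a causal kernel bounded by $Kw_0e^{-\gamma(t-s)}$. For small $w_0$, Neumann series give the remaining operator bounds. Finally $|\nabla\psi_i(f)|\le KT$, so $|R_{ii}^\dagger f_i|\le KT$ by (S4). This bounds $\sigma_i$. ∎

The tested residual $(I-V)\psi$ is

$$\Delta_i(f)=\psi_i(f)-\int\sigma_i(t)\eta_i(t)\,dt.$$

Define

$$\mathcal E^C=(I-V)C(I-V)^\dagger-\Lambda,\qquad\mathcal E^R=(I-V)R-\Sigma.$$

Both have zero diagonal by (5). Their tested off-diagonal entries are $\operatorname{Cov}(\Delta_i(f),\Delta_j(f'))$ and $\operatorname{Cov}(\Delta_i(f),S_j(f'))$.

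### SM.1.3 Concentration

Call a vector $b$ of bounded functions of the spikes *regular* if the matrix with columns $b(\psi^l)-b(\psi)$ has norm $\lesssim1$ whenever each $\psi^l$ differs from $\psi$ only in cell $l$. Regularity is preserved by sums, time integrals and multiplication by matrices of norm $\lesssim1$.

Call $b$ *local* if $b_k$ is a product of at most two factors of the form $\psi_k(e)$, $S_k(e)$ or $S_k^{(2)}(e)$, with test functions $e$. Examples are $y(t)$ and $\dot y(t)$.

Local vectors are regular. To see this, let $d_l$ be the change in $y_l$. For $k\ne l$, Taylor's formula gives

$$b_k(\psi^l)-b_k(\psi)=\int b_k'[\theta_t]\,W_{kl}\,\dot d_l(t)\,dt+O(\ell^KW_{kl}^2),$$

where $b_k'$ is the derivative in $x_k$. The first term is an integral of $W$ between diagonal matrices with entries $\lesssim1$. The remainder and the diagonal also have norm $\lesssim1$. It follows that $\eta(t)$, $\dot\eta(t)$ and $\Delta(f)$ are regular too.

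**Proposition 3.** *Let $a,b$ be regular, $\|c\|\le1$, $\|A\|_F\le1$ and $p\ge4$. Each of the following holds with probability at least $1-3e^{-p}$:*

$$|c\cdot\delta a|\lesssim p,\qquad\big|\delta a^{\top}A\,\delta b-\mathbb E\,\delta a^{\top}A\,\delta b\big|\lesssim p^2.$$

*Proof.* Let $F$ be bounded. Proposition 1 and the inequalities of Doob and Markov give $\sup_t\|H(t)\|\le x:=K\|\nabla F\|_{L^p}$ outside an event of probability $e^{-p}$.

Put $\tilde H=H1_{\|H\|\le x}/(x\sqrt T)$. Then $\sum_k\int\lambda_k(e^{\pm\tilde H_k}-1\mp\tilde H_k)dt\le L$. The exponential supermartingales of $\pm\tilde H$ yield

$$\mathbb P\big(|\delta F|>Kp\sqrt T\,\|\nabla F\|_{L^p}\big)\le3e^{-p}.\tag{S8}$$

This proves the first claim, and integration gives $\|c\cdot\delta a\|_{L^p}\lesssim p$.

Now let $F=\delta a^{\top}A\,\delta b$. If replacing train $l$ changes $a,b$ by $\alpha_l,\beta_l$, it changes $F$ by

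$$\alpha_l^{\top}A\,\delta b+\delta a^{\top}A\beta_l+\alpha_l^{\top}A\beta_l.$$

Regularity gives $|\nabla F|\lesssim\|A\,\delta b\|+\|A^{\top}\delta a\|+\|A\|_F$. Applying the linear bound to the rows and columns of $A$ shows that $\|\nabla F\|_{L^p}\lesssim p$. Now use (S8). ∎

Call a random vector or matrix $\Xi$ *tame* if $\mathbb E\langle A,\Xi\rangle^2\lesssim\|A\|_F^2$ for all deterministic $A$. For regular $a,b$, both $\delta a$ and $\delta a\,\delta b^{\top}-\operatorname{Cov}(a,b)$ are tame. By duality,

$$\|\mathbb E[X\,\Xi]\|_F\lesssim\|X\|_{L^2}\qquad\text{for tame }\Xi\text{ and any scalar }X.\tag{S9}$$

To compare weight matrices, put $\|A\|_*=\max_{|y_k|\le1}\|Ay\|$. This is at most $\sqrt N\|A\|_F$, and it equals $\|A\|_F$ if $A$ has only one nonzero column.

**Proposition 4.** *On the set $\|W\|\le w_0$, the following are Lipschitz in $\|\cdot\|_*$ with constant $\lesssim1$:*

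1. *$\mathbb Ea$ and $\operatorname{Cov}(a,b)$, in Frobenius norm. Here $a,b$ may be local vectors, $\eta(t)$, regular vectors that do not involve the varied weights, or fixed linear combinations of these with coefficients $\lesssim1$.*
2. *$\sigma$, in the norm $(\sum_j\|\sigma_j\|_{L^1}^2)^{1/2}$.*
3. *$\mathcal E^C(f,f')$ and $\mathcal E^R(f,f')$, in Frobenius norm.*

*Proof.* Differentiate in a direction $A$ with $\|A\|_*=1$. The derivative of the log-likelihood is $X=\sum_kS_k(Ay)$, and $\mathbb EX^2\le KT$ by the martingale isometry. The explicit derivatives satisfy $\|\partial a\|,\|\partial b\|\lesssim1$, because

$$\sum_k\sup_t(Ay(t))_k^2\le T\int\|A\dot y\|^2dt\lesssim1.$$

We have $\partial\,\mathbb Ea=\mathbb E[X\delta a]+\mathbb E\,\partial a$ and

$$\partial\operatorname{Cov}(a,b)=\mathbb E\big[X(\delta a\,\delta b^{\top}-\operatorname{Cov}(a,b))\big]+\operatorname{Cov}(\partial a,b)+\operatorname{Cov}(a,\partial b).$$

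Apply (S9), row by row or column by column in the last two terms. This proves claim 1.

Let $\tilde\sigma$ belong to weights $\tilde W$, and put $a=\psi(f)-\int\tilde\sigma\eta\,dt$ with $\tilde\sigma$ frozen. By (5),

$$\operatorname{Cov}_W(a_j,S_j(e))-\operatorname{Cov}_{\tilde W}(a_j,S_j(e))=\langle\sigma_j-\tilde\sigma_j,(1+B_j)e_j\rangle.$$

Choose $e_j=(1+B_j)^{-1}\operatorname{sign}(\sigma_j-\tilde\sigma_j)$ and apply claim 1. This proves claim 2.

For claim 3, first vary $W$ with $\sigma$ frozen, and then vary $\sigma$. The second step changes row or column $j$ by $\lesssim\|\sigma_j-\tilde\sigma_j\|_{L^1}$, by (S9). ∎

Since $\|A\|_*\le\sqrt N\|A\|_F$, these quantities are also Lipschitz with constant $\lesssim1$ in the standard Gaussian variables that generate $W$.

### SM.1.4 Cavity construction

Fix a cell $i$ and write $w^{\rm in}=(W_{ik})_{k\ne i}$ and $w^{\rm out}=(W_{ki})_{k\ne i}$. The superscript $c$ refers to the network with cell $i$ deleted. Let $\langle\cdot\rangle_W$ be the disorder average restricted to $\|W\|\le w_0$. For vectors, $X\approx Y$ means $\langle\|X-Y\|^2\rangle_W\lesssim1/N$.

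**Proposition 5.** *Let $b$ be a local vector of the cavity network, or $\eta^c(t')$, regarded as a function of the trains of the cells $j\ne i$. Then, in the full network,*

$$\operatorname{Cov}(\Delta_i(f),b)\approx\int c(t)\operatorname{Cov}^c(b,S(\theta_t))\,w^{\rm out}dt,\qquad c(t)=\operatorname{Cov}(\Delta_i(f),\dot y_i(t)).$$

*Proof.* **Doubling.** Let $w=(w^{\rm in},w^{\rm out})$, and let $v$ be another vector of the same shape. Take two copies $\mathrm A,\mathrm B$ of the cavity network. Connect $i$ to $\mathrm A$ with weights $(w+v)/2$ and to $\mathrm B$ with weights $(w-v)/2$. Put $\bar b=b^{\rm A}-\mathbb E^cb$.

For a functional $a$ of $(\psi_i,x_i)$, define

$$\mathcal D_t^{\rm in}a=a'[\theta_t]+a\,S_i(\theta_t),\qquad\mathcal D_t^{\rm out}a=a\,\dot y_i(t).$$

In each copy, set $\zeta^{\rm in}(t)=\dot y(t)$ and $\zeta^{\rm out}(t)=S(\theta_t)$. Let $\partial^{\rm A}_{k\mu}$ be the derivative in the weight of type $\mu\in\{\rm in,out\}$ between $i$ and cell $k$ of $\mathrm A$. Differentiating the likelihood gives

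$$\partial^{\rm A}_{k\mu}\,\mathbb E[a\bar b]=\int\mathbb E\big[\mathcal D_t^\mu a\;\zeta_k^{\mu,\rm A}(t)\,\bar b\big]dt.\tag{S10}$$

The same holds for $\mathrm B$, and with $\bar b$ replaced by $1$.

Let $a$ be one of $1$, $\psi_i(f)$ and $\eta_i(t_0)$. The last is regarded as $x_i(t_0)$ minus a constant. With $Q^\mu(t)=\operatorname{Cov}^c(b,\zeta^\mu(t))$, define

$$F_a(w,v)=\mathbb E[a\bar b]-\frac12\sum_\mu\int\mathbb E[\mathcal D_t^\mu a]\;Q^\mu(t)(w^\mu+v^\mu)\,dt.\tag{S11}$$

At $v=-w$ the copy $\mathrm A$ is disconnected, so $F_a=0$. At $v=w$ we have the original network. We will show that $F_a(w,w)\approx0$.

Let $w'$ be an independent copy of $w$ and set $v=w\cos\vartheta+w'\sin\vartheta$, $0\le\vartheta\le\pi$. Call the disorder *good* if

$$\|W^c\|,\ \|w\|,\ \|w'\|\le10g,\qquad\sup_t|w^{\rm in}\cdot\mathbb E^cy(t)|\le\ell.$$

Gaussian tails on a time grid of spacing $1/N$ show that this fails with probability $\lesssim N^{-n}$ for every fixed $n$. The function $F_a$ and its first two derivatives are always bounded by a polynomial in $N,T,\|W^c\|,\|w\|,\|w'\|$. Bad disorder therefore contributes negligibly to all averages below. For good disorder, the doubled weight matrix has norm at most $w_0$.

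**Three estimates.** Let $\Omega_k/N$ be the $2\times2$ covariance of $(w_k^{\rm in},w_k^{\rm out})$, and put $\mathcal L=\sum_{k\mu\nu}\Omega_k^{\mu\nu}\partial_{w_k^\mu}\partial_{v_k^\nu}$. We claim that, for good disorder,

$$\|\nabla_vF_a\|_F\lesssim1,\qquad\|\partial_{w_k^\nu}\nabla_vF_a\|_F\lesssim1,\qquad\|\mathcal LF_a\|\lesssim\sqrt N.\tag{S12}$$

Removing the outgoing weights of $i$ changes one column of the weight matrix, and it makes $\mathrm A,\mathrm B$ independent cavity networks. By Proposition 4, means and covariances in the two copies are thus within $\lesssim1$ of those of independent cavity networks, in Frobenius norm. Together with Proposition 3, this shows that

$$\bar b,\qquad\zeta^{\mu,-}=\tfrac12(\zeta^{\mu,\rm A}-\zeta^{\mu,\rm B}),\qquad\Xi^\mu=\bar b\,(\zeta^{\mu,-})^{\top}-\tfrac12Q^\mu$$

are tame. It also gives $\|a\|_{L^4}\lesssim1$, because the weights from the two copies add up to $w^{\rm in}$. Up to three operators $\mathcal D$ applied to $a$ give a variable of modulus $\lesssim1+|a|$.

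By (S10),

$$\nabla_{v^\mu}F_a=\int\mathbb E[\mathcal D_t^\mu a\;\Xi^\mu(t)]\,dt-\frac12\sum_\nu\iint Q^\nu(t')(w^\nu+v^\nu)\,\mathbb E\big[\mathcal D_t^\mu\mathcal D_{t'}^\nu a\;\zeta^{\mu,-}(t)\big]^{\top}dt\,dt'.$$

The first estimate follows from (S9) and $\|Q^\nu\|\lesssim1$.

Now apply $\partial_{w_k^\nu}$ to this formula. When it acts on the likelihood or on the functional at $i$, it produces another scalar of $L^2$ norm $\lesssim1$, and (S9) applies again. When it acts on $\zeta^{{\rm out},-}$, it produces a vector with a single nonzero entry, of size $\lesssim1$. Then (S9) for $\bar b$ suffices. When it acts on $w^\nu+v^\nu$, it produces a column of $Q^\nu$. This proves the second estimate.

For the third, the symmetry of $\Omega_k$ gives

$$\mathcal L=\frac14\sum_{k\mu\nu}\Omega_k^{\mu\nu}\big(\partial^{\rm A}_{k\mu}\partial^{\rm A}_{k\nu}-\partial^{\rm B}_{k\mu}\partial^{\rm B}_{k\nu}\big).$$

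Differentiating (S10) once more,

$$\mathcal L\,\mathbb E[a\bar b]=\frac14\sum_{\mu\nu}\iint\mathbb E\Big[\mathcal D_t^\mu\mathcal D_{t'}^\nu a\;\bar b\,\sum_k\Omega_k^{\mu\nu}(q_k^{\rm A}-q_k^{\rm B})\Big]dt\,dt',$$

where $q_k=\zeta_k^\mu(t)\zeta_k^\nu(t')+1_{\mu=\nu=\rm out}\,S_k^{(2)}(\theta_t\theta_{t'})$. The vector $q^{\rm A}-q^{\rm B}$ is regular, and its mean has norm $\lesssim1$. The sum over $k$ therefore has $L^4$ norm $\lesssim\sqrt N$. By (S9), $\|\mathcal L\,\mathbb E[a\bar b]\|\lesssim\sqrt N$.

The same computation gives $|\mathcal L\,\mathbb E[\mathcal D_t^\mu a]|\lesssim\sqrt N$. In the remaining terms from (S11), one derivative acts on $\mathbb E[\mathcal D_t^\mu a]$ and the other on $w^\mu+v^\mu$. These terms are $Q^\mu$ applied to a vector with entries $\lesssim1$, so they are also $\lesssim\sqrt N$. This proves (S12).

**Rotation.** The vectors $v$ and $\dot v=dv/d\vartheta$ are independent, each with the law of $w$, and $w=v\cos\vartheta-\dot v\sin\vartheta$. Apply (S3) in $\dot v$, at fixed $v$ and $W^c$. Derivatives in $\dot v$ are then $-\sin\vartheta$ times derivatives in $w$. The mean square of $dF_a/d\vartheta=(\nabla_vF_a)\dot v$ is thus at most $K$ times the average of

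$$N^{-1}\|\nabla_vF_a\|_F^2+N^{-2}\sum_{k\nu}\|\partial_{w_k^\nu}\nabla_vF_a\|_F^2+N^{-2}\|\mathcal LF_a\|^2.$$

By (S12) this is $\lesssim1/N$. Integrating over $\vartheta$ gives $F_a(w,w)\approx0$.

**Conclusion.** The quantity $F_a(w,w)$ is linear in $a$. For good disorder, $\delta\Delta_i(f)$ is a combination of $1$, $\psi_i(f)$ and the $\eta_i(t_0)$ with coefficients $\lesssim1$. By the triangle inequality, $F_a(w,w)\approx0$ also holds for $a=\delta\Delta_i(f)$, with these coefficients frozen. For this choice $\mathbb E[\mathcal D_t^{\rm out}a]=c(t)$, while

$$\mathbb E[\mathcal D_t^{\rm in}a]=\big\langle f_i,[R_{ii}-\Sigma_i(1+B_i)]\theta_t\big\rangle=0.\qquad∎$$

**Proposition 6.** *For $p\ge1$, the probability that $\|W\|\le w_0$ but*

$$\|(C-G\Lambda G^\dagger)(f,f')\|_F+\|(R-G\Sigma)(f,f')\|_F>K\ell^K\sqrt p$$

*is at most $e^{-p}$.*

*Proof.* We first show that row $i$ of each error matrix is $\approx0$. The vectors below are indexed by $j\ne i$.

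**Response.** Put $q(t)=S^{(2),c}(f'\theta_t)$. Expanding in the direct input from cell $i$,

$$S_j(f')=S_j^c(f')+W_{ji}\int\dot y_i(t)\,q_j(t)\,dt+O(TW_{ji}^2).$$

The vector $q-\mathbb E^cq$ is tame, so $\|\mathbb E[\delta\Delta_i\,\dot y_i(t)\,q(t)]-c(t)\mathbb E^cq(t)\|\lesssim1$. Both $\max_jW_{ji}^2$ and $\sum_jW_{ji}^4$ have average $\lesssim1/N$. Hence

$$\operatorname{Cov}(\Delta_i,S_j(f'))\approx\operatorname{Cov}(\Delta_i,S_j^c(f'))+W_{ji}\int c(t)\,\mathbb E^cq_j(t)\,dt.$$

By Proposition 5 and (S5), the right side is $\approx0$. Summing over $i$ gives

$$\langle\|\mathcal E^R(f,f')\|_F^2\rangle_W\lesssim1.\tag{S13}$$

**Covariance.** Since $\eta_j=\eta_j^c+W_{ji}y_i$, Proposition 5 gives

$$\operatorname{Cov}(\Delta_i,\eta(t'))\approx\int c(t)U(t,t')\,dt,\qquad U(t,t')=\big[\theta_t(t')I+\operatorname{Cov}^c(\eta(t'),S(\theta_t))\big]w^{\rm out}.$$

Apply Proposition 5 also to $\psi(f')$, and let $\sigma_j,\sigma_j^c$ now belong to $f'$. We obtain

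$$\operatorname{Cov}(\Delta_i(f),\Delta_j(f'))\approx\int c(t)\Big\{\big[\mathcal E^{R,c}(f',\theta_t)w^{\rm out}\big]_j-\int(\sigma_j-\sigma_j^c)(t')\,U_j(t,t')\,dt'\Big\}dt.$$

Here $|c(t)|\lesssim1$, and $w^{\rm out}$ is independent of the cavity weights. The first term is therefore $\approx0$, by (S13) for the cavity network.

For the second term, Proposition 4 gives $\sum_j\|\sigma_j-\sigma_j^c\|_{L^1}^2\lesssim1$. Moreover,

$$\sup_{j,t'}|U_j(t,t')|\le\|w^{\rm out}\|_\infty+\int\big\|\operatorname{Cov}^c(\dot\eta(t'),S(\theta_t))\,w^{\rm out}\big\|_\infty dt'.$$

Given $W^c$, each norm on the right is a maximum of fewer than $N$ Gaussians of variance $\lesssim1/N$. So the second term is also $\approx0$, and (S13) holds for $\mathcal E^C$.

**Resummation.** We have the exact identities

$$C-G\Lambda G^\dagger=G\mathcal E^CG^\dagger,\qquad R-G\Sigma=G\mathcal E^R,\qquad G=I+(G\Sigma W)\Gamma.$$

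Applying $\Gamma$ at time $t$ amounts to using the test function $\Gamma^t=(\Gamma_k(t-\cdot))_k$. The map $e\mapsto(\langle f_i,(G\Sigma We)_i\rangle)_i$ has norm $\lesssim1$ from $\mathcal H$ to $\mathbb R^N$. The quantity in the proposition is thus $\lesssim\mathfrak e$, where

$$\mathfrak e^2=\sum_{\mathcal E\in\{\mathcal E^C,\mathcal E^R\}}\iint\Big(\|\mathcal E(f,f')\|_F^2+\|\mathcal E(\Gamma^t,f')\|_F^2+\|\mathcal E(f,\Gamma^{t'})\|_F^2+\|\mathcal E(\Gamma^t,\Gamma^{t'})\|_F^2\Big)dt\,dt'.$$

We have shown that $\langle\mathfrak e^2\rangle_W\lesssim1$. By Proposition 4, $\mathfrak e$ is Lipschitz with constant $\lesssim1$ in the underlying Gaussian variables. Extend it beyond $\|W\|\le w_0$ with the same constant. The extension has median $\lesssim1$, and Gaussian concentration finishes the proof. ∎

### SM.1.5 Collective fluctuations: proof of Theorem 1

**Proposition 7.** *Condition on the past and the external randomness. Let $\mathbb Q$ be the law of the network with the same past and a deterministic input $h^\circ$. If $\mathcal A$ is an event determined by the spikes up to time $t\le T$, and $d\le1$, then*

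$$\mathbb P\Big(\mathcal A,\ \sup_{i,\,s\le t}|h_i(s)-h_i^\circ(s)|\le d\Big)\le\mathbb Q(\mathcal A)^{1/2}e^{KNTd^2}.$$

*Proof.* Clip each entry of $h-h^\circ$ to $[-d,d]$. This does not change the likelihood on the event in question. By (S1), the clipped law has a density $\rho$ with $\mathbb E_{\mathbb Q}\rho^2\le e^{KNTd^2}$. Apply Cauchy–Schwarz. ∎

We may assume $u\le N$, since the left side of (6) is $\lesssim N$. Take $K_0=4/\gamma$ and fix $W$ with $\|W\|\le w_0$.

Let $a=\psi(f)$. Let $b$ be either $\psi(f')$ or the score $S^z(f')$ computed with input $h^z$. Write $\mathbb E_z,\operatorname{Cov}_z$ for the network driven by $h^z$ from rest. The entries of $a,b$ are $\lesssim1$ and depend only on spikes after time $T_0-2$. By (S7), any other initial history changes their means and covariances by $\lesssim N^{-2}$ per entry.

Given matrices with $\|A_z\|_F\le1$, put

$$X_z=\big\langle A_z,\ (a-\mathbb E_za)(b-\mathbb E_zb)^{\top}-\operatorname{Cov}_z(a,b)\big\rangle.$$

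Use Proposition 3, Proposition 7 with $d=\sqrt{u/N}$, and (4). Summing over the labels gives

$$\mathbb P\big(|X_Z|>K\ell^Kp^2\big)\le N^{-2}+e^u(3e^{-p})^{1/2}e^{KTu}.$$

Take $p$ to be a large multiple of $Tu+\log N$. Since $|X_Z|\lesssim N$ always, we get $\mathbb EX_Z\lesssim u^2$. Choosing each $A_z$ to maximize $\mathbb E[X_z\mid Z=z]$ yields

$$\mathbb E\big\|\mathbb E[(a-\mathbb E_Za)(b-\mathbb E_Zb)^{\top}\mid Z]-\operatorname{Cov}_Z(a,b)\big\|_F\lesssim u^2.$$

The same argument for linear forms gives $\mathbb E\|\mathbb E[a\mid Z]-\mathbb E_Za\|^2\lesssim u^2$, and likewise for $b$. Therefore

$$\mathbb E\big\|\operatorname{Cov}(a,b\mid Z)-\operatorname{Cov}_Z(a,b)\big\|_F\lesssim u^2.\tag{S14}$$

With $b=\psi(f')$, this compares $C^Z$ with $C_Z$.

Differentiating the conditional mean gives $R^Z(f,f')=\operatorname{Cov}(\psi(f),S(f')\mid Z)$, where $S$ uses the actual input. By (4), $\mathbb E\|S(f')-S^Z(f')\|^2\lesssim u$. Also,

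$$\big\|\operatorname{Cov}(\psi(f),S-S^Z\mid Z)\big\|_F^2\le\|C^Z(f,f)\|\;\mathbb E\big[\|S-S^Z\|^2\mid Z\big],$$

and $\mathbb E\|C^Z(f,f)\|\lesssim u^2$ by (S14). Combining these with (S14) for the score gives $\mathbb E\|(R^Z-R_Z)(f,f')\|_F\lesssim u^2$.

Finally, apply Proposition 6 to every $h^z$ with $p=u+4\log N$ and take a union bound. This proves (6).

**Arbitrary $g$.** Let $T$ be fixed, let the network start from rest, and let $w_0$ be a large multiple of $g$. Constants may now depend on $g$ and $T$. Smallness of $w_0$ was used only in Propositions 1 and 2 and in (S7), and (S7) is no longer needed.

In Proposition 1, the exponent in (S1) is bounded by a constant. Iterating the integral inequality then gives the claim with $\gamma=0$. In Proposition 2, $B_i$ and $\Gamma$ have bounded causal kernels, and $\Sigma W$ is bounded and causal. Hence $\|B_i^n\|\le K^n/n!$ and $\|V^n\|\le K^n/\sqrt{n!}$, so both inverses are bounded by constants. The remaining steps are unchanged. ∎

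### SM.1.6 Low-rank feedback: proof of Theorem 2

Constants may now depend on $L'$.

**Case (b).** Let $n=\lceil\log N\rceil$ and divide $[0,T]$ into intervals of length at most $(L'n)^{-L'}$. On each interval, expand $h-\xi$ to degree $n-1$ in the rescaled time. The coefficients lie in the range of $M$ and have norm at most $KN^{L'+1}$. The remainder is at most $KN^{L'+1}/n!\le1/N$.

Let $Z$ list the coefficients, rounded within the range of $M$ to accuracy $N^{-2}$. Let $h^Z-\xi$ be the resulting piecewise polynomial. The error is below $N^{-1/2}$, and the logarithm of the number of labels is at most $KrTn^{L'+2}$.

**Case (a).** Here smoothness is not enough, so we use the network's mean dynamics to interpolate between samples. Write

$$h=\xi+\sum_\alpha m^\alpha\kappa_\alpha,\qquad\kappa_\alpha=N^{-1}n^\alpha\cdot(\tilde\Gamma*\psi).$$

The path $\kappa$ is bounded by $K$ and is $K$-Lipschitz. We may assume $\ell\le N^{1/7}$, since otherwise the single input $\xi$ satisfies (4) with $u=K\ell^7$. Shift time so that the window is $[0,T+T_0]$, and condition on the initial history $\omega$.

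Divide time into bins of width $\varepsilon=\ell^{-5}$, and let $\bar t$ be the left endpoint of the bin containing $t$. Let $Z$ list the values $\kappa(\bar t)$, rounded to multiples of $1/N$. There are at most $e^{K\ell^7}$ labels. In each bin we also fix a fine grid of spacing at most $1/N$, starting at $\bar t$.

For a bounded deterministic path $k$ in $\mathbb R^r$, let $\Phi_{W,\omega}[k](t)$ be the mean of $\kappa(t)-\kappa(\bar t)$ in the network driven by $\xi+\sum_\alpha m^\alpha k_\alpha$ from $\omega$. Each component $F$ of this increment depends only on spikes in $[t-2,t]$ and satisfies

$$|\nabla F|\le K\varepsilon N^{-1/2}.\tag{S15}$$

By (S4) and Proposition 1,

$$|\Phi[k](t)-\Phi[k'](t)|\le K\varepsilon\int_0^te^{-\gamma(t-s)}|k(s)-k'(s)|\,ds.\tag{S16}$$

Let $\bar\Phi$ be the average of $\Phi_{W,\rm rest}$ conditioned on $\|W\|\le w_0$. It also obeys (S16). Picard iteration gives unique solutions of

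$$\hat k^z(t)=z(\bar t)+\Phi_{W,\omega}[\hat k^z](t),\qquad k^z(t)=z(\bar t)+\bar\Phi[k^z](t).$$

Our family is $h^z=\xi+\sum_\alpha m^\alpha k_\alpha^z$. It depends on neither $W$ nor $\omega$.

*The path $\kappa$ is close to $\hat k^Z$.* On $\{Z=z\}$ we have $\kappa-\hat k^z=X^z+O(1/N)$, where

$$X^z(t)=\kappa(t)-\kappa(\bar t)-\Phi_{W,\omega}[\hat k^z](t).$$

This process vanishes at each $\bar t$ and is $K$-Lipschitz within bins. Put $d=\ell^3N^{-1/2}$. If $|\kappa-\hat k^z|$ ever exceeds $d$, there is a fine grid time $t$ with $|X^z(t)|>d/2$ and $|\kappa-\hat k^z|\le d$ on $[0,t]$.

In the network driven by $\hat k^z$, the variable $X^z(t)$ is centered. By (S8) and (S15), the event $|X^z(t)|>d/2$ has probability at most $K\exp(-\ell^{15/2}/K)$ there. Proposition 7 takes the square root of this bound and multiplies it by $e^{K\ell^7}$. The sum over labels and grid times costs another factor $e^{K\ell^7}$. For large $N$, we conclude that $\sup|\kappa-\hat k^Z|\le d$ with probability at least $1-N^{-2}$, for every $\omega$.

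*The path $\hat k^z$ is close to $k^z$.* By (S7),

$$\big|\Phi_{W,\omega}[k^z](t)-\Phi_{W,\rm rest}[k^z](t)\big|\le KNe^{-\gamma t}.$$

By Proposition 4, $\sqrt N\,\Phi_{W,\rm rest}[k^z](t)$ is Lipschitz with constant $\lesssim1$ in the Gaussian variables. Apply Gaussian concentration to a Lipschitz extension, for all labels and fine grid times. With probability at least $1-KN^{-4}$ over $W$,

$$\sup_{z,t}\big|\Phi_{W,\rm rest}[k^z](t)-\bar\Phi[k^z](t)\big|\lesssim N^{-1/2}.$$

Since $K\varepsilon\le\gamma/2$, (S16) and Gronwall's lemma give

$$|\hat k^z(t)-k^z(t)|\lesssim N^{-1/2}+Ne^{-\gamma t/2}.$$

For $t\ge T_0$ this is $\lesssim N^{-1/2}$. Hence (4) holds on the original window with $u\lesssim1$. ∎

## SM.2 Stability of the inverse

We prove the Corollary. Fix a label with $\Lambda\ge\Lambda_{\min}$, and allow constants to depend on $\Lambda_{\min}$. On the range of $P$, set

$$V_P=PVP,\qquad\Lambda_P=P\Lambda P,\qquad G_P=(I-V_P)^{-1},\qquad C_*=G_P\Lambda_PG_P^\dagger.$$

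**Binning.** We have $(I-V_P)PG=P+PV(I-P)G$. Since the filters are Lipschitz and supported in $[0,1]$,

$$\|\Gamma(I-P)\|_{\rm HS}^2\le KN(\varepsilon^2T+T_0).$$

Together with $V=\Sigma W\Gamma$ and Proposition 2, this gives

$$\|PG\Lambda G^\dagger P-C_*\|_F\le K\sqrt{N(\varepsilon^2T+T_0)}.\tag{S17}$$

Apply Theorem 1 to the indicators of every pair of bins and sum. With probability at least $1-KN^{-2}$ over $W$,

$$\mathbb E\big\|P(C^Z-G_Z\Lambda_ZG_Z^\dagger)P\big\|_F\lesssim u^2\varepsilon^{-3}.\tag{S18}$$

**Causal factorization.** Order the coordinates first by bin and then by cell. The delay makes $V_P$ strictly lower triangular. Let $D$ be the inverse of the lower Cholesky factor of $\Lambda_P$, which is diagonal in the cell index. The inverse Cholesky factor of $C_*$ is then $A=D(I-V_P)$. Since $V_{ii}=0$, we have $D=\operatorname{diag}A$, and so

$$V_P=I-(D^{\top}D)^{-1}D^{\top}A.$$

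The spectra of $C_*$ and of $D^{\top}D=\Lambda_P^{-1}$ lie in an interval $[1/K_1,K_1]$ determined by $L$ and $\Lambda_{\min}$.

**Explicit formula.** Let $\Pi$ clip the eigenvalues of a symmetric matrix to this interval. Let $\hat A$ be the inverse Cholesky factor of $\Pi(PC^ZP)$, put $\hat D=\operatorname{diag}\hat A$, and define

$$\hat V=I-\big[\Pi(\hat D^{\top}\hat D)\big]^{-1}\hat D^{\top}\hat A.$$

Applied to $C_*$, this procedure returns $V_P$.

The procedure is also $K$-Lipschitz in Frobenius norm. The map $\Pi$ is a projection onto a convex set, and $\operatorname{diag}$ contracts both the Frobenius and the operator norm. Along a segment $\mathcal C=YY^{\top}$ in that convex set, with $Y$ the Cholesky factor, the matrix $X=Y^{-1}\dot Y$ is lower triangular. Therefore

$$\|X\|_F\le\|X+X^{\top}\|_F=\|Y^{-1}\dot{\mathcal C}\,Y^{-\top}\|_F\le K_1\|\dot{\mathcal C}\|_F.$$

The remaining operations are products and inverses in which every factor has bounded operator norm. Hence $\|\hat V-V_P\|_F\le K\|PC^ZP-C_*\|_F$. Equations (S17) and (S18) now give (8). ∎
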